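\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand{\price}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rental Harmony for Compensable Tenants\\ via a Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rental harmony problem, $n$ tenants must divide $n$ rooms and a total rent so that nobody would rather have another room at its price. Segal-Halevi proved that this is possible when the tenants have continuous demands and are compensable, a condition that covers both miserly and quasilinear tenants. The standard proofs use either Sperner's lemma on a specially colored triangulation, or a form of Brouwer's theorem followed by a matching theorem. This note gives a short proof that uses none of these. We write down a determinant with a row for each tenant and a column for each room. A column operation and Stokes' formula show that its integral is $\pm1$, and any non-zero term in its expansion gives an approximately envy-free allocation. Under the same assumptions, the determinant also handles roommates and a secretive agent.
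\end{abstract}

\section{The Problem}
\label{sec:problem}
A house with $n$ rooms is let to $n$ agents for a total rent $R$. Both the agents and the rooms are indexed by $[n]=\{1,\dots,n\}$. Facing any price-vector $\price\in\mathbb{R}^n$, each agent names a non-empty set of \emph{best rooms}, which may depend on all the prices. An \emph{allocation} consists of a price-vector with sum $R$ and a permutation $\pi$ that gives room $\pi(i)$ to agent $i$. Negative prices are allowed. The allocation is \emph{envy-free} if $\pi(i)$ is a best room of agent $i$ for every $i$.

We make two assumptions. The first is the usual one, found for example in \citet{su}.
\begin{quote}
\textbf{Continuity Assumption:}
For every agent $i$ and room $j$, the price-vectors at which $j$ is a best room of $i$ form a closed set.
\end{quote}
The second was adapted by \citet{segal} from \citet{velez}.
\begin{quote}
\textbf{Compensable Tenants Assumption:}
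For some number $T\geq R$, every agent has a best room cheaper than $T$ whenever $\min_j p_j\leq 0$ and $\max_j p_j=T$.
\end{quote}
It holds for \emph{miserly} tenants, who always accept some room with a non-positive price if there is one. It also holds for \emph{quasilinear} tenants, who maximize value minus price.

\citet[Theorem 1]{segal} proved that these two assumptions guarantee an envy-free allocation. Our aim is a simpler proof of this theorem. Sections \ref{sec:det} and \ref{sec:main} contain the whole proof.

\section{Triangulations and Averages}
\label{sec:earlier}
Once the prices are represented by points of a simplex, there are two standard routes to the theorem.

The first, taken by Segal-Halevi, is the method of Simmons and Su \citep{su}. One constructs arbitrarily fine triangulations whose vertices are distributed among the agents so that each cell has $n$ different owners. The owners label their vertices with best rooms. The lemma of \citet{sperner} supplies a cell with $n$ different labels, and one passes to the limit.

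The second is due to \citet{gale}; see \citet[Section 2]{ak} for a detailed account. The preferences of each agent are encoded by a partition of unity, and these are averaged over the agents. The average maps each face of the simplex into itself, so by a form of Brouwer's theorem it hits the center. This yields a doubly stochastic matrix, from which Birkhoff's or Hall's theorem extracts a permutation. Again one passes to the limit. \citet{fhm} give an elementary version of this route, using triangulations, path-following and Hall's theorem.

We borrow the price map from Segal-Halevi and the partitions of unity from Gale. Then, instead of averaging over the agents, we take a determinant. Since a determinant is already a sum over assignments, it remains only to show that it is not identically zero.

This last step also has precedents. Integrating a Jacobian is a classical way to prove Brouwer's theorem \citep{kannai}, and \citet{ivanov} explains the parallel between such analytic proofs and Sperner's lemma. \citet{mt} prove Sperner's lemma by computing volumes. Our induction over faces is Sperner's, and for identical agents our forms are, up to sign, the elementary forms of \citet{whitney}. The closest relatives of Lemma \ref{lem:det} are the signed counts for several labelings of a triangulation, due to \citet{bapat} and \citet{leeshih}. What is new here, to our knowledge, is the use of a smooth determinant with a different agent in each row, which makes both the triangulation and the matching step unnecessary.

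\section{A Determinant Lemma}
\label{sec:det}
Let $\Delta=\{\x\in\mathbb{R}^n : x_j\geq0,\ \sum_j x_j=1\}$. A function is \emph{smooth} if it is $C^\infty$ in a neighborhood of $\Delta$. We use two facts from calculus.
\begin{itemize}
\item \emph{Stokes' formula} \citep[Theorem 10.33]{rudin}. For a smooth $(k-2)$-form $\eta$, the integral of $d\eta$ over a simplex with $k$ vertices is the sum of the integrals of $\eta$ over its $k$ facets, suitably oriented. The integral of a function over a point is its value there.
\item \emph{Partitions of unity.} If relatively open sets $U_1,\dots,U_n$ cover $\Delta$, then there are smooth functions $f_1,\dots,f_n$ with sum $1$ such that $f_j$ and $df_j$ vanish on $\Delta\setminus U_j$.\footnote{Cover $\Delta$ by finitely many open balls, each assigned to a set $U_j$ that contains the intersection of its closure with $\Delta$. For each ball take a smooth function that is positive in it and zero elsewhere. Let $g_j$ be the sum of these functions over the balls assigned to $U_j$, and put $f_j=g_j/(g_1+\dots+g_n)$.}
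\end{itemize}

The determinant of a $k\times k$ matrix of forms is defined by the usual expansion, with the factors in the order of the rows:
\[
\det(a_{i,j})=\sum_{\pi}\sgn(\pi)\; a_{1,\pi(1)}\wedge\dots\wedge a_{k,\pi(k)}.
\]
It is additive in each column, and its terms cancel in pairs if two columns are equal. So, as usual, adding one column to another does not change it.

Given smooth functions $f_{i,j}$ for $i,j\in[n]$, define for each $k\in[n]$ the $(k-1)$-form
\[
\omega_k=\det
\begin{pmatrix}
df_{1,1}&\cdots&df_{1,k}\\
\vdots&&\vdots\\
df_{k-1,1}&\cdots&df_{k-1,k}\\
f_{k,1}&\cdots&f_{k,k}
\end{pmatrix}.
\]

\begin{lemma}
\label{lem:det}
Suppose that, for all $i\in[n]$ and $\x\in\Delta$, we have $\sum_j f_{i,j}(\x)=1$, and $f_{i,j}(\x)=0$ whenever $x_j=0$. Then $\int_\Delta\omega_n=\pm1$.
\end{lemma}

\begin{proof}
Let $\Delta_k$ be the face of $\Delta$ on which $x_j=0$ for all $j>k$. At the point $\Delta_1$ we have $\omega_1=f_{1,1}=1$.

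Let $k\geq2$, and restrict all forms to $\Delta_k$. There $f_{i,1}+\dots+f_{i,k}=1$, and so $df_{i,1}+\dots+df_{i,k}=0$. Adding all other columns of $\omega_k$ to the last column therefore turns it into $(0,\dots,0,1)^{\mathsf T}$. Hence, on $\Delta_k$,
\begin{align}
\label{eq:key}
\omega_k=\det(df_{i,j})_{i,j<k}=(-1)^k\,d\omega_{k-1},
\end{align}
where the second equality comes from differentiating $\omega_{k-1}$ term by term.

On a facet $x_j=0$ of $\Delta_k$ with $j<k$, column $j$ of $\omega_{k-1}$ restricts to zero. The only other facet is $\Delta_{k-1}$. So Stokes' formula gives
\[
\int_{\Delta_k}\omega_k=\pm\int_{\Delta_{k-1}}\omega_{k-1},
\]
and the lemma follows by induction.
\end{proof}

Closed sets $C_1,\dots,C_n\subseteq\Delta$ form a \emph{KKM cover} (after Knaster, Kuratowski and Mazurkiewicz) if every $\x\in\Delta$ lies in some $C_j$ with $x_j>0$. Gale's covering lemma can now be read off the determinant.

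\begin{corollary}[\citealp{gale}]
\label{cor:gale}
If $C_{i,1},\dots,C_{i,n}$ is a KKM cover for each $i\in[n]$, then there are a point $\x$ and a permutation $\pi$ with $\x\in C_{i,\pi(i)}$ for all $i$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$. For each $i$, take a partition of unity $f_{i,1},\dots,f_{i,n}$ for the open cover
\[
U_{i,j}=\{\x\in\Delta : x_j>0,\ \dist(\x,C_{i,j})<\varepsilon\},\qquad j\in[n].
\]
By Lemma \ref{lem:det}, some term
\[
df_{1,\pi(1)}\wedge\dots\wedge df_{n-1,\pi(n-1)}\cdot f_{n,\pi(n)}
\]
of $\omega_n$ is non-zero at some $\x\in\Delta$. Each of its factors is non-zero there, so $\x\in U_{i,\pi(i)}$ for all $i$. Let $\varepsilon\to0$ along a sequence on which $\pi$ is constant and $\x$ converges. The limit lies in all the closed sets $C_{i,\pi(i)}$.
\end{proof}

\section{Compensable Tenants}
\label{sec:main}
It remains to turn points into prices. This step follows \citet{segal}.

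\begin{theorem}[\citealp{segal}]
\label{thm:main}
Under the Continuity and Compensable Tenants assumptions, there is an envy-free allocation.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial, so let $n\geq2$. We have $T>0$, since otherwise the price-vector $(T,\dots,T)$ would violate compensability. Thus $nT>R$. For $\x\in\Delta$ put
\[
p_j=T-(nT-R)\,x_j .
\]
These prices sum to $R$, and $p_j\leq T$ with equality exactly when $x_j=0$. Let $C_{i,j}$ be the set of points at whose prices $j$ is a best room of agent $i$. It is closed by continuity.

At every $\x$, each agent has a best room $j$ with $x_j>0$. This is clear if all coordinates are positive. Otherwise some room costs $T$, and the other prices sum to $R-T\leq0$, so one of them is at most $0$. Compensability then gives a best room $j$ with $p_j<T$, that is, with $x_j>0$.

So the sets of each agent form a KKM cover. The point and the permutation of Corollary \ref{cor:gale} give an envy-free allocation.
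\end{proof}

\begin{remark*}
For $n=2$ the argument is cut-and-choose. Equation \eqref{eq:key} reads $\omega_2=df_{1,1}$. As $f_{1,1}$ falls from $1$ to $0$ along the segment $\Delta$, its derivative is non-zero somewhere. Near that point agent 1 wavers between the two rooms, and agent 2 chooses.
\end{remark*}

The proof is simpler than those of Section \ref{sec:earlier} in two respects.

First, no theorem of fixed-point type is quoted. The few lines that prove Lemma \ref{lem:det} replace Sperner's lemma, its parity proof and the construction of fine triangulations. On Gale's route, they replace the theorem that face-preserving maps are surjective.

Second, no separate device is needed to give different rooms to different agents. The first route needs the ownership coloring for this, and the second needs a matching theorem. Here the assignment is the index of a non-zero term.

On the other hand, the reader must know the rules for differential forms, and the proof does not come with a path-following algorithm.

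\section{Extensions}
\label{sec:ext}
\citet[Theorems 4--6]{segal} derives three further results from a multilabeled Sperner lemma of \citet{ms}. They too follow from the determinant. The starting point is that the last row of $\omega_n$ disappears in \eqref{eq:key}. This gives a known strengthening of Corollary \ref{cor:gale} \citep[see][]{woodall,asada}.

\begin{corollary}
\label{cor:secret}
Let $n\geq2$, and let $C_{i,1},\dots,C_{i,n}$ be a KKM cover for each $i<n$. Then there are a point $\x$ and permutations $\pi_1,\dots,\pi_n$ such that, for every $r\in[n]$, we have $\pi_r(n)=r$ and $\x\in C_{i,\pi_r(i)}$ for all $i<n$.
\end{corollary}

\begin{proof}
For $i<n$ define $U_{i,j}$ and $f_{i,j}$ as in Corollary \ref{cor:gale}, and put $f_{n,j}=x_j$. By Lemma \ref{lem:det}, the restriction of $\omega_n$ to $\Delta$ is non-zero at some $\x$. The derivation of \eqref{eq:key} for $k=n$ uses nothing about the last row except that its sum is $1$. So this restriction is unchanged when the last row is replaced by the $r$-th unit vector. A non-zero term at $\x$ then gives a permutation $\pi_r$ with $\pi_r(n)=r$ and $\x\in U_{i,\pi_r(i)}$ for all $i<n$. Let $\varepsilon\to0$ along a sequence on which all the $\pi_r$ are constant and $\x$ converges.
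\end{proof}

In \emph{rental harmony with roommates} \citep{as}, there are $m\geq2$ rooms with positive integer capacities $c_1,\dots,c_m$ summing to $n$. Price-vectors lie in $\mathbb{R}^m$, and the two assumptions read as before. In \emph{rental harmony with a secretive agent} \citep{asada,fhm}, the prices must be fixed without consulting agent $n$. We treat the two settings together.

\begin{theorem}
\label{thm:roommates}
In the roommates setting, suppose that agents $1,\dots,n-1$ satisfy the Continuity and Compensable Tenants assumptions. Then there is a price-vector with sum $R$ such that, whichever room agent $n$ joins, the other agents can fill the remaining places, each in one of their best rooms.
\end{theorem}

\begin{proof}
Put $c_j$ beds in room $j$, and index the coordinates of $\Delta$ by the $n$ beds. Let $y_j$ be the sum of $x_b$ over the beds $b$ in room $j$, and put $p_j=T-(mT-R)y_j$. Let $C_{i,b}$ be the closed set of points at which the room containing $b$ is a best room of agent $i$.

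As in Theorem \ref{thm:main}, the prices sum to $R$, and each agent $i<n$ always has a best room $j$ with $y_j>0$. That room contains a bed $b$ with $x_b>0$. So Corollary \ref{cor:secret} applies, with $r$ the bed taken by agent $n$.
\end{proof}

In \emph{rental harmony with an extra agent} \citep{ms}, there are $n\geq2$ rooms and $n+1$ agents, and it is not known which agent will leave. Only here do we use a matching theorem, that of \citet{hall}: a group of agents can be given distinct best rooms if, for every $k$, any $k$ of them have at least $k$ best rooms in total.

\begin{theorem}
\label{thm:extra}
Suppose that all $n+1$ agents satisfy the Continuity and Compensable Tenants assumptions. Then there is a price-vector with sum $R$ at which any $n$ of them can be given distinct best rooms.
\end{theorem}

\begin{proof}
Make $n$ copies of each agent, and give each room capacity $n+1$. Theorem \ref{thm:roommates}, with the last copy choosing a best room, provides prices at which all copies are placed in best rooms. Any $k\leq n$ agents have $kn>(k-1)(n+1)$ copies, which must occupy at least $k$ rooms. So Hall's theorem applies to any $n$ of the agents.
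\end{proof}

\section{Future Work}
Theorem \ref{thm:extra} still relies on Hall's theorem. Is there a single form that gives all $n+1$ assignments at once, as $\omega_n$ does for a secretive agent? It would also be interesting to know whether a similar integral, over a product of simplices, can treat agents who rent rooms in several houses.

\end{document}
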